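# Transcript Distillation Amortizes Power Sampling as Far as Any Training Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Power sampling improves a language model by searching at inference time, and power self-distillation tries to replace this search with offline training. The known guarantees require a student close to its teacher, so they leave open how much of the search can be removed. We answer this question up to polynomial factors for every base model whose subtrees are weakly dependent given the path leading to them. First, we characterize the number of base-model queries that remain necessary after unlimited training. It is the reciprocal of the smallest conditional tail probability of a suffix Rényi entropy along a teacher sample. Second, we show that offline maximum likelihood attains this cost. Our student sees only the teacher's final samples, predicts the base model's outputs as well as the teacher's tokens, and is decoded by a branching process. It competes with every decoder, however that decoder was trained. With an imperfect teacher, it essentially matches or improves the teacher's self-reward reinforcement learning (RL) objective, prompt by prompt. Predicting tokens alone is insufficient: we give models on which next-token distillation returns the base model unchanged, while our student recovers almost the full gain at polynomial cost.

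## 1 Introduction

Sampling from the power distribution $\pi_\alpha\propto\pi^\alpha$ of a base model $\pi$ can rival RL post-training on reasoning tasks (Karan and Du, 2026). It is expensive because the correct next-token probabilities depend on the Rényi entropies of suffixes that have not been generated. Tomihari and Sato (2026) make this dependence explicit and propose to pay for it offline, by fine-tuning a student on power samples. They prove that the teacher's gain transfers when the student is close to it in forward KL divergence.

That hypothesis asks the student to predict the suffix entropies almost perfectly. A student that cannot do so makes a small error at every step, and the errors accumulate. Some inference-time search must then remain. How much must remain, and can offline teacher samples tell us how to carry it out?

We answer both questions in a query model that separates what a student can observe from what it must discover by running the base model. Our results are these.

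- **The limit of amortization.** We determine the optimal inference cost of power sampling, up to polynomial factors, for every weakly dependent model. It is set by the single most surprising suffix entropy along a teacher sample (Theorem 1).
- **An offline method that reaches the limit.** *Transcript distillation* attains this cost by maximum likelihood on final teacher samples. It needs no search traces and also handles imperfect teachers (Theorem 2, Corollary 1).
- **An exponential separation.** Next-token distillation can discard all the useful information in the same samples, even if arbitrary search is allowed afterwards (Proposition 1).

## 2 Related work

**Power sampling and its distillation.** Huang et al. (2025) treat self-improvement as the amortization of inference-time computation. Azizi et al. (2026) and Ji et al. (2026) accelerate power sampling, and Talwar et al. (2026) find that existing samplers miss the target at realistic budgets. Tomihari and Sato (2026) distill the target offline, and Baghaei Potraghloo et al. (2026) do so on-policy. We bound what any such training can save.

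**Sampling with a guide.** Backtracking and particle methods have guarantees in terms of the accuracy of a given value function (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026a). Golowich et al. (2026b) prove a near-quadratic worst-case lower bound. Our comparison is instead with the best decoder for each individual model. The components of our algorithm are familiar. Random pruning with reweighting goes back to Horvitz and Thompson (1952) and is related to the algorithm of Aldous and Vazirani (1994). Guides learned as density ratios appear in Lawson et al. (2022) and Zhao et al. (2024). Our contribution is the optimality theorem.

**Search in random trees.** The closest mathematical work studies branching random walks and the continuous random energy model (Karp and Pearl, 1983; Addario-Berry and Maillard, 2020; Ho and Maillard, 2022; Ho, 2023; Lee and Wu, 2024). Hardness proofs there exhibit a rare subtree that an algorithm must find, and our lower bound uses the same idea. We prove that, up to polynomial factors, this is the only obstruction. We need no homogeneity, Gaussianity or high temperature, and we allow dependence between subtrees.

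**Learning from final solutions.** Imitating an expert with privileged information can fail because the learner mistakes luck for skill (Ortega et al., 2021; Paster et al., 2022). Wei and Kim (2026) prove in a pathfinding model that fine-tuning on solutions does not teach efficient backtracking, whereas RL does. In our setting final solutions suffice once the prediction target is enlarged.

## 3 Preliminaries

**Notation.** A prompt is drawn as $x\sim\mu$, and completions lie in $\mathcal V^T$ with $|\mathcal V|\ge2$. Prefixes are the nodes of a tree whose leaves are the completions. We write $v\preceq u$ if $v$ is a prefix of $u$, and $y\wedge y'$ for the longest common prefix. Fix $\alpha>1$. Suppressing $x$, put
$$w(y)=\pi(y\mid x)^\alpha,\qquad Z=\sum_y w(y),\qquad \pi_\alpha(y)=w(y)/Z .$$
For a node $u$, let $w(u)$ and $\pi_\alpha(u)$ be the sums over the leaves below $u$. Let $H(u)$ be the order-$\alpha$ Rényi entropy of the base model's suffix distribution after $u$. Then
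$$w(u)=\pi(u\mid x)^\alpha e^{(1-\alpha)H(u)} .\tag{1}$$
Set $L=\lceil\alpha T\log_2|\mathcal V|\rceil\ge2$. The greedy completion has weight at least $2^{-L}$, so $2^{-L}\le Z\le1$.

**Self-reward RL.** For $\alpha=1+1/\beta$, the KL-regularized objective with reward $\log\pi(y\mid x)$ is (Tomihari and Sato, 2026)
$$J_\beta(\rho)=\beta\,\mathbb E_x\big[\log Z-D_{\rm KL}(\rho\,\|\,\pi_\alpha)\big].\tag{2}$$

**Observations and decoders.** Querying an internal node $u$ returns an *observation* $o_u=o_u(x)$ from a countable set. It contains $\pi(\cdot\mid x,u)$ and any other features that a student can use. Prompts with the same observations along a path may still have different continuations.

A *decoder* is a randomized algorithm that sees the prompt only through queries. It may query a node after querying its parent, and it outputs a leaf whose parent it has queried. It may depend arbitrarily on the joint law of the observations, which models unlimited training. Its *cost* is its expected number of queries. If its output law given $x$ is $\widehat\rho$, its *error* is $\mathbb E_x\mathrm{TV}(\widehat\rho,\pi_\alpha)$. Define
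$$B^\star(\epsilon)=\inf\{\text{cost of a decoder with error at most }\epsilon\}.$$
A decoder is *one-pass* if it queries only prefixes of its output.

**Dependence between subtrees.** Define
$$\mathcal F_u=\sigma(o_v:v\prec u),\qquad \mathcal F_u^+=\sigma(o_v:v\preceq u),\qquad \mathcal G_u=\sigma(o_v:v\not\succeq u).$$
Thus $\mathcal F_u$ records the path to $u$, and $\mathcal G_u$ records everything outside the subtree at $u$. A random variable is *$u$-local* if it depends only on the observations on that path and in that subtree.

**Definition 1 (Mixing).** The model is *$\Lambda$-mixing*, for $\Lambda\ge1$, if every node $u$ and every $u$-local $\xi\ge0$ satisfy
$$\Lambda^{-1}\,\mathbb E[\xi\mid\mathcal F_u]\le\mathbb E[\xi\mid\mathcal G_u]\le\Lambda\,\mathbb E[\xi\mid\mathcal F_u].$$

This condition is in the spirit of quasi-Bernoulli percolation (Lyons, 1989). It places no restriction on dependence along a path, and it covers the following cases.

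- If the root observation reveals the whole prompt, then $\Lambda=1$. This is the case of a student that can represent its teacher.
- If each $o_u$ is drawn with fresh randomness from any law depending on $u$ and the observations above it, then $\Lambda=1$.
- Nodes may also carry hidden states, drawn together with their observations. Suppose the law of this pair depends additionally on the parent's hidden state, which can change its probabilities by a factor of at most $\Lambda$. Both conditional laws in Definition 1 are then mixtures over that state, so the model is $\Lambda$-mixing.

Throughout, the model is $\Lambda$-mixing, $\delta\in(0,1)$, and
$$\Phi=(L/\delta)^{c_0\Lambda^4}$$
for a sufficiently large absolute constant $c_0$. For fixed $\Lambda$, this is polynomial in $\alpha$, $T$, $\log|\mathcal V|$ and $1/\delta$.

## 4 Training cannot remove all of the search

### 4.1 Next-token distillation can learn nothing

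Fix $h\ge1$ and a string $\sigma\in\{0,1\}^h$, and let $T=2h+1$. Split the vocabulary into two sets $\mathcal V_0,\mathcal V_1$ of size $d\ge2$. The observations are the following next-token distributions.

- At the root, the distribution is uniform on $\mathcal V_0$.
- Each node of depth $1,\dots,h$ has an independent fair bit $z$, and its distribution is uniform on $\mathcal V_z$.
- A deeper node is *matched* if the $h$ bits above it spell $\sigma$. Its next token is fixed if it is matched, and uniform on $\mathcal V_0$ otherwise.

The true reward of a completion is $1$ if it is matched and $0$ otherwise. This model is $1$-mixing.

**Proposition 1 (Failure of next-token distillation).** *Let $\epsilon_0=h/\sqrt d+2(2d^{1-\alpha})^h$.*

1. *We have $B^\star(\epsilon_0)\le2T$, and $\pi_\alpha$ has expected reward at least $1-2\epsilon_0$.*
2. *Every one-pass decoder has expected reward $2^{-h}$. Among one-pass decoders, the base model itself minimizes $\mathbb E_xD_{\rm KL}(\pi_\alpha\|\widehat\rho)$.*
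3. *A decoder that does not depend on $\sigma$ and makes at most $B$ queries has expected reward at most $B2^{-h}$ for uniformly random $\sigma$.*

Appendix A.1 gives the proof. Take $d=h^4$ and let $h\to\infty$. The teacher is then almost always correct and can be imitated at linear cost. Yet power self-distillation into one-pass students returns the base model, even with unlimited data. By part 3, search that uses only this student and the base model takes exponentially many queries.

### 4.2 The cost is set by one surprising suffix

For an internal node $u$, define
$$p(u)=F_u(H(u)),\qquad\text{where } F_u(z)=\mathbb P[H(u)\le z\mid\mathcal F_u].$$
This is the probability, judged from the path to $u$, that the suffix entropy would be as low as it is. For $Y\sim\pi_\alpha$, define the *surprise* and its quantiles by
$$S=\max_{u\prec Y}\frac1{p(u)},\qquad S_\epsilon=\inf\{s\ge1:\mathbb P[S>s]\le\epsilon\}.$$

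**Theorem 1 (Optimal cost of power sampling).** *For every $\Lambda$-mixing model and all $\epsilon,\delta\in(0,1)$,*
$$B^\star(\epsilon)\ \ge\ \frac\delta\Lambda\,S_{\epsilon+\delta}
\qquad\text{and}\qquad
B^\star(\epsilon+\delta)\ \le\ \Phi\,S_\epsilon .$$

Appendix A.5 gives the proof.

**Comparison to Tomihari and Sato (2026).** Their Proposition 1 identifies suffix Rényi entropy as the quantity that local decoding omits. Theorem 1 gives the cost of that omission. A difference in suffix entropy costs nothing extra if it is predictable from the path, however large it is. Only its improbability matters.

**Implication.** The surprise is a maximum over positions. A teacher may benefit from a little luck at every step, which defeats one-pass students as in Proposition 1. Superpolynomial cost, however, is always witnessed by a single prefix whose suffix entropy is superpolynomially unlikely.

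## 5 From power self-distillation to transcript distillation

We now show how to learn a decoder that attains this cost. A *teacher* is any conditional distribution $\rho(\cdot\mid x)$ on completions, and $Y$ denotes its sample.

### 5.1 Maximum likelihood on transcripts

The *transcript* of a node $u$ of depth $t$ interleaves its tokens with the observations that precede them:
$$\tau_u=(o_\varnothing,\,u_1,\,o_{u_1},\,u_2,\,\dots,\,o_{u_{1:t-1}},\,u_t).$$
Let $M$ be the law of $\tau_Y$. A *student* is any probability law $Q$ on complete transcripts. We write $M(\tau_u)$ and $Q(\tau_u)$ for the probabilities of initial segments.

Let $b(\tau_u)$ be the probability, over $x\sim\mu$, of seeing the observations in $\tau_u$ when the tokens of $u$ are forced. It involves neither the teacher nor $\alpha$, and we treat it as known. Define
$$m(u)=\frac{M(\tau_u)}{b(\tau_u)}=\mathbb P[u\preceq Y\mid\mathcal F_u],\qquad q(u)=\frac{Q(\tau_u)}{b(\tau_u)} .$$
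The student's score is computed recursively:
$$q(ua)=q(u)\cdot\frac{Q(o_u\mid\tau_u)}{b(o_u\mid\tau_u)}\cdot Q(a\mid\tau_u,o_u).$$
The last factor is the usual distilled student. The middle factor measures whether the base model's latest output is typical of the teacher's paths. In Proposition 1, this factor carries $\sigma$.

We need only that $q$ rarely falls far below $m$. For $C\ge1$, let
$$\eta_C=\mathbb P\big[q(u)<m(u)/C\text{ for some }u\preceq Y\big].$$

**Proposition 2 (Likelihood controls underestimation).**

1. *For every student and every $C>e$, we have $\eta_C\le D_{\rm KL}(M\|Q)/(\log C-1)$.*
2. *Suppose $Q$ maximizes the likelihood of $n$ independent teacher transcripts over a finite class $\Pi\ni M$. Then $\eta_4\le8\log(|\Pi|/\gamma)/n$ with probability at least $1-\gamma$.*

Appendix A.2 gives the proof.

### 5.2 Decoding by branching

Given a *width* $N\ge1$, put $g(u)=1$ on the base model's greedy path, with ties broken in a fixed order. Elsewhere put
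$$g(u)=\min\Big\{1,\ N\min_{v\preceq u}q(v)\Big\}.$$
The function $g$ is non-increasing along every path.

**Algorithm 1 (Transcript distillation).**

1. *Offline.* Draw prompts and teacher completions, record their transcripts, and fit $Q$ by maximum likelihood.
2. *At inference.* Start with the root alive. Query each alive internal node $u$, and keep each child $ua$ alive independently with probability $g(ua)/g(u)$.
3. Output an alive leaf $y$ with probability proportional to $w(y)/g(y)$.

Given $x$, a node $u$ is alive with probability $g(u)$. Since $\mathbb E\sum_{|u|=t}q(u)\le1$ for each $t$, the cost is at most $T(N+1)$.

### 5.3 Optimality and transfer of the gain

**Theorem 2 (The student competes with every decoder).** *Let $\rho$ be any teacher and $Q$ any student. Suppose some decoder of cost $B$ has an output whose transcript law is within total variation distance $\epsilon\ge0$ of $M$. Run Algorithm 1 with $N\ge CB\Phi$, where $C\ge1$. Let $\widehat\rho$ be its output law, and put $\zeta=\epsilon+\delta+\eta_C$.*

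*(i) If $\rho=\pi_\alpha$, then $\mathbb E_x\mathrm{TV}(\widehat\rho,\pi_\alpha)\le\zeta$.*

*(ii) For every teacher,*
$$\mathbb E_x\Big[\big(D_{\rm KL}(\widehat\rho\,\|\,\pi_\alpha)-D_{\rm KL}(\rho\,\|\,\pi_\alpha)\big)_+\Big]\le L\zeta+2\sqrt\zeta .$$

The comparison decoder is never run or observed, and it may be exponentially cheaper than the procedure that produced the training data. It only has to match the teacher's transcripts on average over prompts. The student then matches $\pi_\alpha$ on individual prompts.

By Eq. (2), part (ii) gives $J_\beta(\widehat\rho)\ge J_\beta(\rho)-\beta(L\zeta+2\sqrt\zeta)$. Any decoder can serve as its own comparison with $\epsilon=0$, including an unconverged Metropolis–Hastings sampler or a search policy trained by RL. Hence branching decoders attain the entire trade-off between inference cost and the self-reward RL objective, up to polynomial factors in cost.

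**Corollary 1 (Optimal amortization).** *Let the teacher be $\pi_\alpha$. With a suitable width, Algorithm 1 has error at most $\epsilon+2\delta$ in each of the following cases.*

1. *The student is the maximum likelihood estimate over $\Pi\ni M$ from $n\ge8\log(|\Pi|/\gamma)/\delta$ samples. The guarantee holds with probability at least $1-\gamma$, at cost $O(T\Phi B^\star(\epsilon))$.*
2. *The student is arbitrary, with $\Delta=D_{\rm KL}(M\|Q)<\infty$. The cost is $O(e^{\Delta/\delta}T\Phi B^\star(\epsilon))$.*

*Consequently, if a true reward has range $\Delta_r$ and $\pi_\alpha$ gains $\Gamma_\alpha$ over the base model, the student gains at least $\Gamma_\alpha-\Delta_r(\epsilon+2\delta)$.*

Appendix A.4 proves Theorem 2 and Corollary 1. In Proposition 5 of Tomihari and Sato (2026), excess training loss reduces the guaranteed gain. In case 2 it only increases the inference cost.

**Idea of the proof.** Along the output of any cheap decoder, $m$ cannot rise by a large factor. This bounds the variance of the branching process. The main difficulty is that the numbers $m(u)$ are conditioned on different paths. On a given prompt they need not sum to anything close to one, and they could all be tiny where the teacher goes. Lemma 2 rules this out with a bound independent of both the depth and the vocabulary.

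## 6 Conclusion

For weakly dependent models, the inference cost of power sampling that survives training is determined, up to polynomial factors, by the most surprising suffix entropy along a teacher sample. Offline maximum likelihood reaches this cost if the student predicts the base model's outputs together with the teacher's tokens.

**Limitations.** Some restriction on dependence is necessary: a branch that the teacher never takes could display the address of a hidden low-entropy subtree. Definition 1 excludes this, but it also excludes persistent hidden states that can be inferred only by probing other branches. We assume that $b$ is known, and we count base-model queries rather than the time needed to fit or evaluate the student. The polynomial overhead is large. For $\Lambda=1$, our proof of Theorem 2 uses width $O(CBTL^4/\delta^7)$. We report no experiments.

## A Proofs

### A.1 Proof of Proposition 1

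*Part 1.* Consider the following decoder. For $i=1,\dots,h$, it queries the $d$ supported children of its current node in random order until it finds one with bit $\sigma_i$, and moves there. If there is none, it moves to the last child tried. It then finishes by sampling from the base model. Its cost is at most $1+2h+h\le2T$.

Let $n_i$ be the number of supported children with bit $\sigma_i$ at step $i$. Each $n_i$ is $\mathrm{Bin}(d,1/2)$. If all are positive, the output $y$ is matched and satisfies
$$\widehat\rho(y)=d^{-1}\prod_i n_i^{-1},\qquad w(y)=d^{-\alpha(h+1)}.$$
Put $r=(2d^{1-\alpha})^h$. Summing over matched and unmatched nodes of depth $h+1$ gives
$$\mathbb EZ\le d^{(1-\alpha)(h+1)}\,2^{-h}(1+r).$$
Let $\widetilde\pi=w/\mathbb EZ$. At the decoder's output,
$$\frac{\widetilde\pi(y)}{\widehat\rho(y)}\ge\frac1{1+r}\prod_i\frac{2n_i}d,$$
and this also holds when some $n_i=0$. Since $\mathbb E(1-2n_i/d)_+\le1/(2\sqrt d)$, we get
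$$\mathbb E\sum_y\min\{\widehat\rho(y),\widetilde\pi(y)\}\ge1-r-\frac h{2\sqrt d}=1-\frac{\epsilon_0}2 .$$
Both $\widehat\rho$ and $\widetilde\pi$ have expected mass one, so $\mathbb E\|\widehat\rho-\widetilde\pi\|_1\le\epsilon_0$. Moreover,
$$\|\pi_\alpha-\widetilde\pi\|_1=\big|1-\|\widetilde\pi\|_1\big|\le\|\widehat\rho-\widetilde\pi\|_1 .$$
The error is therefore at most $\epsilon_0$. The decoder's reward is at least $1-h2^{-d}\ge1-\epsilon_0$, so the reward of $\pi_\alpha$ is at least $1-2\epsilon_0$.

*Part 2.* A one-pass decoder commits to each node before seeing its bit, so the $h$ bits on its path are independent and fair. Its forward KL is minimized by the teacher's next-token law given $(\tau_u,o_u)$. Permuting the subtrees below the supported children of $u$ preserves the conditional law of the model and permutes $\pi_\alpha$ accordingly. This next-token law is therefore uniform on the support, and it equals the base model's.

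*Part 3.* Run the decoder with the same bits and random seed on the model in which no node is matched. This run is independent of $\sigma$. It agrees with the real run until a matched node is queried, which must happen if the reward is $1$. It tests at most $B$ bit strings, each equal to $\sigma$ with probability $2^{-h}$. ∎

### A.2 Proof of Proposition 2

Let $E$ be the set of complete transcripts having an initial segment with $Q(\tau_u)<M(\tau_u)/C$. Then $M(E)=\eta_C$. Splitting $E$ according to the first such segment gives $Q(E)\le\eta_C/C$. By data processing,
$$D_{\rm KL}(M\|Q)\ge\eta_C\log C+(1-\eta_C)\log(1-\eta_C)\ge\eta_C(\log C-1).$$

For part 2, let $D_H^2(M,Q)=\sum_\tau(\sqrt{M(\tau)}-\sqrt{Q(\tau)})^2$. With $C=4$,
$$D_H^2(M,Q)\ge\big(\sqrt{M(E)}-\sqrt{Q(E)}\big)^2\ge\eta_4/4 .$$
We finish with the standard finite-class argument. By Markov's inequality for the square root of the likelihood ratio, a fixed $Q'$ has likelihood at least that of $M$ with probability at most $\exp(-nD_H^2(M,Q')/2)$. A union bound gives $D_H^2(M,Q)\le2\log(|\Pi|/\gamma)/n$ with probability at least $1-\gamma$. ∎

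### A.3 Four lemmas

**Lemma 1 (A decoder has limited luck).** *For each internal node $v$, let $E_v$ be a $v$-local event with $\mathbb P[E_v\mid\mathcal F_v]\le1/K$. If a decoder has cost $B$ and output $\widehat Y$, then*
$$\mathbb P[E_v\text{ holds for some }v\prec\widehat Y]\le\Lambda B/K .$$

*Proof.* No descendant of $v$ can be queried before $v$. Whether $v$ is queried is therefore determined by $\mathcal G_v$ and the decoder's independent seed. Mixing gives
$$\mathbb P[v\text{ is queried},\,E_v]\le(\Lambda/K)\,\mathbb P[v\text{ is queried}].$$
Sum over $v$. ∎

The next lemma is the central estimate. For a single posterior distribution, the analogous probability would trivially be at most $\theta$. The device of scanning a tree in lexicographic order is borrowed from Benjamini et al. (1995).

**Lemma 2 (Local posteriors rarely all underestimate).** *Fix $1\le t\le T$. Let $A$ be a random set of nodes of depth $t$ such that $\{v\in A\}\in\mathcal F_v$ for each $v$. Put $m(A)=\sum_{v\in A}m(v)$ and $c=1/(1+\Lambda^4)$. For every teacher and every $\theta\in(0,1)$,*
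$$\mathbb P\big[Y_{1:t}\in A,\ m(A)\le\theta\big]\le5\theta^{c}.$$

*Proof.* Put $\kappa=\Lambda^2$ and $\xi(v)=\mathbf 1\{v\in A\}\,m(v)/\theta$. For a node $s$ of depth at most $t$, let $X_s$ be the sum of $\xi(v)$ over the depth-$t$ nodes $v\succeq s$. This variable is $s$-local. Define
$$a_s=\mathbb E[e^{-X_s}\mid\mathcal F_s],\qquad a'_s=\mathbb E[e^{-X_s}\mid\mathcal G_s].$$
Apply mixing to $e^{-X_s}$ and to $1-e^{-X_s}$. The odds $(1-a_s)/a_s$ and $(1-a'_s)/a'_s$ are then within a factor $\kappa$ of each other. Since $1+\kappa z\le(1+z)^\kappa$ for $z\ge0$,
$$a_s^{\kappa}\le a'_s\le a_s^{1/\kappa}.\tag{3}$$

Order the nodes of depth $t$ lexicographically. For such a node $v$, define
$$I(v)=\{v_{1:i-1}j:\ 1\le i\le t,\ j\in\mathcal V,\ j<v_i\}.$$
The subtrees rooted in $I(v)$ are disjoint, and their depth-$t$ nodes are exactly those before $v$. Put
$$X_{<v}=\sum_{s\in I(v)}X_s=\sum_{v'<v}\xi(v'),\qquad a(v)=\prod_{s\in I(v)}a_s .$$
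The variable $a(v)$ is $\mathcal F_v$-measurable.

Let $\mathcal R_v$ be generated by the observations outside these subtrees. It contains $\mathcal F_{v'}$ for every $v'\ge v$. For $s\in I(v)$, the field $\mathcal G_s$ contains $\mathcal R_v$ and determines $X_{s'}$ for all other $s'\in I(v)$. Applying Eq. (3) to one subtree at a time therefore gives
$$a(v)^{\kappa}\le\mathbb E[e^{-X_{<v}}\mid\mathcal R_v]\le a(v)^{1/\kappa}.\tag{4}$$

Call $v$ *crowded* if $a(v)<\theta^{c\kappa}$. The event $E_v$ that $v$ is the last crowded node belongs to $\mathcal R_v$. Since $m(A)\le\theta$ implies $X_{<v}\le1$, the upper bound in Eq. (4) yields
$$\mathbb P[E_v,\ m(A)\le\theta]\le e\,\mathbb E[\mathbf 1_{E_v}e^{-X_{<v}}]\le e\,\theta^c\,\mathbb P[E_v].$$
The events $E_v$ are disjoint. So the probability that $m(A)\le\theta$ and some node is crowded is at most $e\theta^c$.

On the remainder of the event in the lemma, $Y_{1:t}$ belongs to
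$$A'=\{v\in A:\ v\text{ is not crowded and }\xi(v)\le1\}.$$
Membership of $v$ in $A'$ is $\mathcal F_v$-measurable. The definition of $m$ and the lower bound in Eq. (4) give
$$\mathbb P[Y_{1:t}\in A']=\theta\,\mathbb E\sum_{v\in A'}\xi(v)\le\theta^{1-c\kappa^2}\,\mathbb E\sum_{v\in A'}\xi(v)e^{-X_{<v}} .$$
We have $z\le2(1-e^{-z})$ on $[0,1]$, and $\sum_v(1-e^{-\xi(v)})e^{-X_{<v}}\le1$ by telescoping. Since $1-c\kappa^2=c$, the right-hand side is at most $2\theta^c$. Finally, $e+2\le5$. ∎

Let $\mathcal A$ be the set of alive leaves in Algorithm 1. For a function $f\ge0$ on leaves, put $\widehat f=\sum_{y\in\mathcal A}f(y)/g(y)$, and write $\widehat Z=\widehat w$. The greedy leaf is always alive, so $\widehat Z\ge2^{-L}$. The last inequality below is the usual variational bound for particle methods (Naesseth et al., 2018).

**Lemma 3 (Properties of branching).** *Condition on $x$. If $f$ vanishes wherever $g$ does, then $\mathbb E\widehat f=\sum_yf(y)$ and*
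$$\operatorname{Var}\widehat f\le\mathsf V(f):=\sum_{u:\,0<g(u)<1}\frac1{g(u)}\sum_{y\wedge y'=u}f(y)f(y').$$
*Moreover,*
$$\mathrm{TV}(\widehat\rho,\pi_\alpha)\le\mathbb E(1-\widehat Z/Z)_+,\qquad D_{\rm KL}(\widehat\rho\,\|\,\pi_\alpha)\le\log Z-\mathbb E\log\widehat Z .$$

*Proof.* A leaf $y$ is alive with probability $g(y)$. Two leaves with $g>0$ are both alive with probability $g(y)g(y')/g(y\wedge y')$. This gives the mean and the variance bound.

Put $W(y)=w(y)/g(y)$ for $y\in\mathcal A$, and $W(y)=0$ otherwise. Then $\widehat\rho(y)=\mathbb E[W(y)/\widehat Z]$ and $\pi_\alpha(y)\ge\mathbb E[W(y)/Z]$. Hence
$$\sum_y\min\{\widehat\rho(y),\pi_\alpha(y)\}\ge\mathbb E\min\{1,\widehat Z/Z\},$$
which is the total variation bound.

The output $\widehat Y$ satisfies $\mathbb E[\widehat Z\,\mathbf 1\{\widehat Y=y\}]=\mathbb EW(y)\le w(y)$. By Jensen's inequality, $\mathbb E[\log\widehat Z\mid\widehat Y=y]\le\log(w(y)/\widehat\rho(y))$. Averaging over $y\sim\widehat\rho$ gives the KL bound. ∎

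Put $m^+(u)=\mathbb P[u\preceq Y\mid\mathcal F_u^+]$. It equals $\sum_am(ua)$ at an internal node and $m(u)$ at a leaf. Call a leaf $y$ *$K$-steady* if
$$m^+(u)\le K\,m(v)\qquad\text{for all }v\preceq u\preceq y .$$
This property depends only on the transcript $\tau_y$.

**Lemma 4 (Steady teachers can be matched).** *Let $K,C\ge1$, and suppose $Y$ is $K$-steady with probability at least $1-\epsilon'$. Let*
$$\theta=\Big(\frac{\delta}{5(L+1)}\Big)^{1+\Lambda^4},\qquad N\ge\frac{\Lambda TKC}{(\theta\delta)^2}.$$
*Then conclusions (i) and (ii) of Theorem 2 hold with $\zeta=\epsilon'+\eta_C+2\delta$.*

*Proof.* Call $y$ *good* if it is $K$-steady and $q(v)\ge m(v)/C$ for all $v\preceq y$. Then $Y$ is good with probability at least $1-\epsilon'-\eta_C$. Put $\nu(y)=m(y)\mathbf 1\{y\text{ is good}\}$. If $\nu(y)>0$, then $g(y)>0$.

*Step 1: the variance.* Suppose $u$ lies on the path to a good leaf and $g(u)<1$. For some $v\preceq u$,
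$$g(u)=Nq(v)\ge Nm(v)/C\ge Nm^+(u)/(KC).$$
If $m^+(u)=0$, then almost surely $m$ vanishes on all leaves below $u$. Omitting such nodes,
$$\mathsf V(\nu)\le\frac{KC}N\sum_{|u|\ge1}\frac1{m^+(u)}\sum_{y\wedge y'=u}m(y)m(y').$$
For an internal node $u$, put $U_a=\sum_{y\succeq ua}m(y)$. This variable is $ua$-local, and $\mathbb E[U_a\mid\mathcal F_u^+]=m(ua)$. For $a'\ne a$, the variable $U_{a'}$ is $\mathcal G_{ua}$-measurable, so mixing gives
$$\mathbb E[U_aU_{a'}\mid\mathcal F_u^+]\le\Lambda\,m(ua)\,m(ua').$$
The inner sum above thus has conditional mean at most $\Lambda m^+(u)^2$. The same bound is immediate at a leaf. Since $\mathbb E\sum_{|u|=t}m^+(u)=1$ for each $t$,
$$\mathbb E\,\mathsf V(\nu)\le\Lambda TKC/N\le(\theta\delta)^2.\tag{5}$$

*Step 2: a set containing most of the teacher's mass.* For $k=0,\dots,L$, define
$$f_k(y)=\min\{\theta2^kw(y),\,\nu(y)\},\qquad \Sigma_k=\sum_yf_k(y),$$
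$$A_k=\{y\text{ good}:\ \theta2^kw(y)>m(y)\}.$$
Then $\Sigma_0\le\theta$, $\Sigma_k\le\Sigma_{k+1}\le2\Sigma_k$, and $m(A_k)\le\Sigma_k$. Let $j=j(x)$ be the largest $k\le L$ with $\Sigma_k\le\theta$. Let $G$ be the set of good leaves outside $A_j$, and put $\zeta_1(x)=\rho(G^c\mid x)$.

Each fixed $A_k$ satisfies the hypothesis of Lemma 2, and $m(A_j)\le\theta$. A union bound over $k$ gives
$$\mathbb E\zeta_1\le\epsilon'+\eta_C+5(L+1)\theta^c=\epsilon'+\eta_C+\delta .$$

*Step 3: the search recovers the weight of this set.* Put
$$\bar w=\max\{w(G),2^{-L}\},\qquad \zeta_2(x)=\mathbb E[(1-\widehat Z/\bar w)_+\mid x].$$
If $w(G)\le2^{-L}$, then $\zeta_2=0$. Suppose instead that $w(G)>2^{-L}$. On $G$ we have $f_j=\theta2^jw$, so
$$\theta2^jw(G)\le\Sigma_j\le\theta .$$
It follows that $j<L$, and therefore $\Sigma_j\ge\Sigma_{j+1}/2>\theta/2$. Also $\widehat{f_j}\le\theta2^j\widehat Z$, so $\widehat Z/\bar w\ge\widehat{f_j}/\Sigma_j$.

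The index $j$ is fixed given $x$, and $f_j\le\nu$. Lemma 3 gives
$$\zeta_2\le\frac{\sqrt{\mathsf V(\nu)}}{2\Sigma_j}\le\frac{\sqrt{\mathsf V(\nu)}}\theta .$$
By Eq. (5), $\mathbb E\zeta_2\le\delta$. Altogether, $\mathbb E[\zeta_1+\zeta_2]\le\zeta$.

*Step 4: conclusion (i).* If $\rho=\pi_\alpha$, then $\widehat Z/Z\ge(1-\zeta_1)\widehat Z/\bar w$. Lemma 3 gives $\mathrm{TV}(\widehat\rho,\pi_\alpha)\le\zeta_1+\zeta_2$. Take expectations.

*Step 5: conclusion (ii).* Apply the log-sum inequality on $G$ and on $G^c$. We have $w(G^c)\le1$, and the binary entropy of $z$ is at most $2\sqrt z$. Hence
$$\log Z-D_{\rm KL}(\rho\|\pi_\alpha)=\sum_y\rho(y)\log\frac{w(y)}{\rho(y)}\le(1-\zeta_1)\log\bar w+2\sqrt{\zeta_1}\le\log\bar w+L\zeta_1+2\sqrt{\zeta_1}.$$
For $z\ge2^{-L}$, convexity and $L\ge2$ give $-\log z\le L(1-z)_+$. Taking $z=\widehat Z/\bar w$ and using Lemma 3,
$$\log Z-D_{\rm KL}(\widehat\rho\|\pi_\alpha)\ge\mathbb E[\log\widehat Z\mid x]\ge\log\bar w-L\zeta_2 .$$
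Thus $D_{\rm KL}(\widehat\rho\|\pi_\alpha)-D_{\rm KL}(\rho\|\pi_\alpha)\le L(\zeta_1+\zeta_2)+2\sqrt{\zeta_1}$. The right-hand side is nonnegative and has mean at most $L\zeta+2\sqrt\zeta$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $K=3\Lambda B/\delta$. For an internal node $v$, let $D_v$ be the set of prefix-minimal nodes $u\succeq v$ with $m^+(u)>Km(v)$. The event $\{u\in D_v\}$ belongs to $\mathcal F_u^+$, and $Y$ passes through at most one node of $D_v$. Therefore
$$\mathbb E\Big[\sum_{u\in D_v}m^+(u)\,\Big|\,\mathcal F_v\Big]=\mathbb P[Y\text{ passes through }D_v\mid\mathcal F_v]\le m(v).$$
If $m(v)>0$, Markov's inequality gives $\mathbb P[D_v\ne\varnothing\mid\mathcal F_v]\le1/K$. If $m(v)=0$, then $D_v$ is almost surely empty.

The event $\{D_v\neq\varnothing\}$ is $v$-local. By Lemma 1, the comparison decoder's output fails to be $K$-steady with probability at most $\delta/3$. Steadiness depends only on the transcript, so $Y$ fails to be $K$-steady with probability at most $\epsilon+\delta/3$.

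Apply Lemma 4 with $\delta/3$ in place of $\delta$. It yields $\zeta=\epsilon+\eta_C+\delta$ as soon as
$$N\ge CB\cdot\frac{27\Lambda^2T}{\delta^3}\Big(\frac{15(L+1)}\delta\Big)^{2+2\Lambda^4}.$$
Since $T\le L$ and $L/\delta\ge2$, the right-hand side is at most $CB\Phi$. ∎

*Proof of Corollary 1.* Choose a decoder with error at most $\epsilon$ and cost at most $2B^\star(\epsilon)$. Its transcript law is within $\epsilon$ of $M$. Take $C=4$ in case 1 and $C=e^{2+\Delta/\delta}$ in case 2. Proposition 2 gives $\eta_C\le\delta$, and Theorem 2(i) applies with $N=2CB^\star(\epsilon)\Phi$. The expected rewards of $\widehat\rho$ and $\pi_\alpha$ differ by at most $\Delta_r$ times the error. ∎

### A.5 Proof of Theorem 1

*Lower bound.* The event $\{p(v)<1/K\}$ is $v$-local. By the definition of $p(v)$, its probability given $\mathcal F_v$ is at most $1/K$. Take any decoder with cost $B$ and error at most $\epsilon$. Given $x$, couple its output optimally with $Y\sim\pi_\alpha$. Lemma 1 gives
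$$\mathbb P[S>K]\le\epsilon+\Lambda B/K.$$
Taking $K=\Lambda B/\delta$ shows that $S_{\epsilon+\delta}\le\Lambda B/\delta$.

*Upper bound.* Let the teacher be $\pi_\alpha$. We show that $Y$ is usually steady. Put
$$\gamma=\frac\delta{9T(L+1)},\qquad \theta=(\gamma/5)^{1+\Lambda^4},\qquad R=2\Lambda\log(e/\gamma).$$
Fix $1\le t<T$ and $0\le k\le L$. For nodes $v$ of depth $t$, define
$$\xi_k(v)=\min\{1,2^kw(v)\},\qquad\phi_k(v)=\mathbb E[\xi_k(v)\mid\mathcal F_v].$$
Given $\mathcal F_v$, Eq. (1) makes $\xi_k(v)$ a nonnegative, non-increasing function of $H(v)$. Hence
$$\phi_k(v)\ge p(v)\,\xi_k(v).\tag{6}$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, mixing gives $\mathbb E[e^{-\xi_k(v)}\mid\mathcal G_v]\le e^{-\phi_k(v)/(2\Lambda)}$. All the $\phi_k(v)$ are determined by observations at depths less than $t$. Integrating out the depth-$t$ subtrees one at a time gives
$$\mathbb E\exp\Big(\frac1{2\Lambda}\sum_v\phi_k(v)-\sum_v\xi_k(v)\Big)\le1 .$$
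By Markov's inequality,
$$\mathbb P\Big[\sum_v\xi_k(v)\le1,\ \sum_v\phi_k(v)>R\Big]\le\gamma.\tag{7}$$

Let $A_{t,k}=\{v:|v|=t,\ m(v)<\theta\phi_k(v)/R\}$. If $\sum_v\phi_k(v)\le R$, then $m(A_{t,k})\le\theta$. Lemma 2 therefore gives
$$\mathbb P\Big[Y_{1:t}\in A_{t,k},\ \sum_v\phi_k(v)\le R\Big]\le\gamma.\tag{8}$$

Exclude the events in Eqs. (7) and (8) for all $t$ and $k$. Their total probability is at most $2T(L+1)\gamma$. Choose the $k\in\{0,\dots,L\}$ for which $1/2<2^kZ\le1$. For this $k$, we have $\sum_v\xi_k(v)\le1$ at every depth and $\xi_k(v)\ge\pi_\alpha(v)/2$. It follows that $Y_{1:t}\notin A_{t,k}$ for every $t$. By Eq. (6),
$$m(v)\ge\frac\theta{2R}\,p(v)\,\pi_\alpha(v)\qquad\text{for all }v\prec Y.\tag{9}$$
At the root this holds trivially.

For each $0\le t\le T$,
$$\mathbb E\big[m^+(Y_{1:t})/\pi_\alpha(Y_{1:t})\big]\le\mathbb E\sum_{|u|=t}m^+(u)=1.$$
Outside a further event of probability at most $(T+1)\gamma$, we thus have $m^+(u)\le\pi_\alpha(u)/\gamma$ for all $u\preceq Y$. If also $S\le S_\epsilon$, then Eq. (9) gives, for all $v\preceq u\preceq Y$ with $v\ne Y$,
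$$m^+(u)\le\frac{\pi_\alpha(v)}\gamma\le K\,m(v),\qquad K:=\frac{2R}{\gamma\theta}\,S_\epsilon .$$
The case $v=u=Y$ is trivial. So $Y$ is $K$-steady except with probability at most $\epsilon+3T(L+1)\gamma=\epsilon+\delta/3$.

Apply Lemma 4 with $Q=M$ and $C=1$, so that $\eta_C=0$, and with $\delta/3$ in place of $\delta$. The resulting decoder has error at most $\epsilon+\delta$ and cost at most $S_\epsilon(L/\delta)^{O(\Lambda^4)}\le\Phi S_\epsilon$. ∎
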